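\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\ML}{\mathsf{L}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\JL}{\mathsf{J}_{\mathsf{L}}}
\newcommand{\JE}{\mathsf{JE}}
\newcommand{\JEM}{\mathsf{JEM}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\EM}{\mathsf{EM}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\op}{\heartsuit}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ba}{\mathcal{B}}
\newcommand{\ax}[1]{\textbf{\textup{#1}}}

\title{Hyperintensional counterparts\\ of rank-1 modal logics}
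\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rohani and Studer propose justification logics with two types of terms as hyperintensional versions of non-normal deontic logics. We ask for which modal logics of rank~1 this is possible. We consider all extensions of the Logic of Proofs by rank-1 axiom schemes without proof constants, under a schematic and axiomatically appropriate constant specification, and call such a logic hyperintensional if none of its justification terms is closed under tautological equivalence. If some argument of a modal operator is neither monotone nor antitone, then no counterpart of this kind is hyperintensional. For all other rank-1 logics we prove a normal realization theorem, and we determine exactly when normal realization is compatible with hyperintensionality. In particular, a rank-1 logic of a single $\Box$ that is neither antitone nor self-dual has a hyperintensional counterpart of this kind if and only if it proves Ross' formula $\Box p\to\Box(p\lor q)$.
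\end{abstract}

\section{Introduction}

In justification logic~\cite{AF19,KS19}, a modal statement comes with a term that records why it holds. Where deontic modal logic says that $F$ is obligatory, justification logic names a reason $t$ for the obligation and writes $[t]F$. The two languages are linked by realization theorems, which supply terms for the modal operators of a theorem so that the result is again provable. The first of these is Artemov's realization of $\mathsf{S4}$ in the Logic of Proofs~\cite{Art01}.

Deontic reasoning gives two separate motives for leaving normal modal logic. The first is that monotonicity yields Ross' paradox~\cite{Ross41}, that is, the formula
\begin{equation}\label{eq:ross}
\Box p\to\Box(p\lor q).
\end{equation}
This suggests a logic such as $\E$, which only allows the replacement of provably equivalent formulas under $\Box$. The second motive is that even this replacement is doubtful. According to Faroldi~\cite{Far19} and to Faroldi and Protopopescu~\cite{FP19}, obligations and their reasons are \emph{hyperintensional}. A reason for $p$ need not be a reason for the equivalent formula $p\lor(p\land q)$.

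Rohani and Studer~\cite{RS21} respond to both motives at once. Their logic $\JE$ has the proof terms $\lambda$ of the Logic of Proofs and, as a second type, justification terms $\e(\lambda)$. The rule of replacement becomes the axiom
\begin{equation}\tag{\ax{je}}
\bigl(\lambda:(F\to G)\land\lambda:(G\to F)\bigr)\to\bigl([\e(\lambda)]F\to[\e(\lambda)]G\bigr).
\end{equation}
For schematic and axiomatically appropriate constant specifications, they prove that $\JE$ realizes $\E$ and that a companion logic $\JEM$ realizes the monotonic logic $\EM$. In their conclusion they argue that every term $\e(\lambda)$ is hyperintensional, because it follows only the equivalences that $\lambda$ proves.

However, \ax{je} can be applied again and again without changing the term. We will see that, under these constant specifications, one proof term $\omega$ connects any two tautologically equivalent formulas by a chain of such steps. The reason $\e(\omega)$ is therefore \emph{intensional}: it cannot tell such formulas apart. One may regard this as an accident of \ax{je} and look for better axioms. The underlying question is which modal logics have an explicit counterpart that is \emph{hyperintensional} in the sense that none of its terms is intensional.

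We study this question for modal logics of \emph{rank 1}, whose axioms have every atom in the scope of exactly one modal operator. Any countable set of operators of positive finite arities is allowed. These are the logics of coalgebraic semantics~\cite{Sch07,SP10}. They include $\E$, $\EM$, $\mathsf{K}$, standard deontic logic, basic conditional logics, and coalition, graded and probabilistic modal logic~\cite{Che80,SP09}. On the explicit side we admit arbitrary operations for building justification terms, and any set of rank-1 axiom schemes over the Logic of Proofs. A scheme may assume proofs of propositional formulas, as \ax{je} does, but it may not mention proof constants. The constant specification is schematic and axiomatically appropriate. In this setting we prove the following for every consistent rank-1 logic $\ML$.

\begin{enumerate}
\item If some argument of some operator is neither monotone nor antitone, then \emph{every} counterpart of $\ML$ derives \ax{je} for that argument, with a suitable term in the role of $\e$. Hence no counterpart is hyperintensional (Theorems~\ref{th:je} and~\ref{th:collapse}). This applies to $\E$, $\mathsf{EC}$, $\mathsf{EN}$, $\mathsf{ECN}$ and the conditional logic $\mathsf{CK}$.
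\item If every argument is monotone or antitone, then a uniform construction gives a counterpart $\JL$ in which all theorems have normal realizations (Theorem~\ref{th:real}). It has finitely many proper schemes if $\ML$ has finitely many operators and axioms.
\item $\ML$ has a hyperintensional counterpart with normal realizations if and only if every argument is monotone or antitone and no negated operator is equivalent to a positive combination of unnested operators (Theorem~\ref{th:class}).
\end{enumerate}

For a single $\Box$ the outcome is simple. Suppose that $\ML$ proves neither $\Box p\to\Box(p\land q)$ nor $\Box p\leftrightarrow\neg\Box\neg p$, as one expects of a logic of obligation. Then $\ML$ has a hyperintensional counterpart exactly if it proves~\eqref{eq:ross} (Corollary~\ref{cor:ross}). In this setting, the two motives above exclude each other. Some restriction on the setting is needed: if each constant justifies only finitely many axioms, then $\JE$ can be hyperintensional and still realize $\E$ (Theorem~\ref{th:finite}).

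The first result comes from the single theorem $\Box\Box\Box p\to\Box\Box\Box\neg\neg p$. Its outer boxes force the realizations of $\Box\Box p$ and $\Box\Box\neg\neg p$ to be provably equivalent. Its inner boxes hide $p$ and $\neg\neg p$ from the axioms that govern the middle boxes. So the equivalence has to come from a proof term, and we show that any other proof of an equivalence can take the place of that term.

The closest earlier results are the two realization theorems of~\cite{RS21}. For normal modal logics, uniform realization theorems were obtained by Goetschi and Kuznets~\cite{GK12} for the modal cube and by Fitting~\cite{Fit16} for the Geach logics. Pischke~\cite{Pis19} showed that realization fails for particular G\"odel justification logics, whereas our negative result ranges over all axiom systems of the stated form. We use several known techniques: Mkrtychev's treatment of factivity~\cite{Mkr97}, Krupski's calculus for provable proof assertions~\cite{Kru06}, Artemov's provisional variables~\cite{Art01}, and Fitting's method of extracting realizations from maximal consistent sets~\cite{Fit05,Fit16}. Reasoning about one layer of operators at a time, by means of Boolean substitutions, is taken from coalgebraic logic~\cite{Sch07,SP10,FS20}.

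\section{Modal logic and justification logic}

Fix a countable set of modal operators $\op$, each of positive finite arity. Modal formulas are given by
\[
A ::= p \mid \bot \mid (A\to A)\mid \op(A,\dots,A),
\]
where $p$ ranges over a countably infinite set of atoms. We put $\neg A:=A\to\bot$, $\top:=\neg\bot$, $A\lor B:=\neg A\to B$ and $A\land B:=\neg(A\to\neg B)$, and define $\leftrightarrow$ as usual. The empty conjunction is $\top$ and the empty disjunction is $\bot$. A formula is \emph{propositional} if it is built from atoms, $\bot$ and $\to$ only. It is \emph{simple} if it is $\op(H_1,\dots,H_n)$ with all $H_i$ propositional.

\begin{definition}[Rank-1 logic]
Let $\Ax$ be a set of Boolean combinations of simple formulas. The logic given by $\Ax$ has all tautologies and all substitution instances of members of $\Ax$ as axioms. Its rules are modus ponens and
\[
\frac{A\leftrightarrow B}{\op(\dots,A,\dots)\leftrightarrow\op(\dots,B,\dots)}\ (\ax{RE}).
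\]
A \emph{rank-1 logic} is a consistent logic of this form.
\end{definition}

Throughout, $\ML$ is a rank-1 logic. A \emph{place} is an operator together with one of its argument positions. When a place is fixed, we fill the other positions with distinct atoms $z_1,z_2,\dots$ different from $p$ and $q$, and write $\Box A$ for $\op(z_1,\dots,A,\dots,z_n)$.

\begin{definition}[Polarized logic]
A place is \emph{monotone} if $\ML\vdash\Box(p\land q)\to\Box p$ and \emph{antitone} if $\ML\vdash\Box p\to\Box(p\land q)$. The logic $\ML$ is \emph{polarized} if every place is monotone or antitone.
\end{definition}

The explicit language has two types of terms, as in~\cite{RS21}. \emph{Proof terms} are built from countably many proof constants $\alpha$ and proof variables $\xi$ by
\[
\lambda ::= \alpha\mid\xi\mid(\lambda\cdot\lambda)\mid(\lambda+\lambda)\mid\ !\lambda .
\]
A proof term without variables is \emph{ground}. \emph{Justification terms} are built from a countable, possibly empty, set of justification variables by any countable collection of operations. Each argument of an operation is either a proof term or a justification term, and nullary operations are allowed. Formulas are given by
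\[
F ::= p\mid\bot\mid(F\to F)\mid\lambda:F\mid[t]\op(F,\dots,F),
\]
where $t$ is a justification term. When a place is fixed, $[t]F$ stands for $[t]\op(z_1,\dots,F,\dots,z_n)$.

We call $\lambda:F$ a \emph{proof assertion} and $[t]\op(\vec F)$ a \emph{justification assertion}. These and the atoms are the \emph{prime} formulas. Truth assignments and tautologies treat distinct prime formulas as independent. A \emph{combination} is a Boolean combination of justification assertions. A \emph{substitution} simultaneously replaces atoms by formulas and variables by terms of the same type.

\begin{definition}[Proper scheme]\label{d:proper}
A \emph{proper scheme} is a formula
\begin{equation}\label{eq:proper}
(\xi_1:H_1\land\dots\land\xi_k:H_k)\to B ,
\end{equation}
or just $B$ if $k=0$. Here the $\xi_i$ are proof variables, not necessarily distinct, and the $H_i$ are propositional. The \emph{conclusion} $B$ is a Boolean combination of formulas $[t]M$ with $M$ simple, and it contains no proof constants.
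\end{definition}

\begin{definition}[Justification logic]
A \emph{justification logic} $\J$ is given by a set of proper schemes and a constant specification. Its axioms are the substitution instances of the proper schemes, of a complete set of schemes for classical propositional logic, and of the schemes of the Logic of Proofs:
\[
\begin{array}{ll}
\ax{j} & \xi:(p\to q)\to(\zeta:p\to\xi\cdot\zeta:q)\\
\ax{j+}_1 & (\xi:p\lor\zeta:p)\to(\xi+\zeta):p\\
\ax{jt} & \xi:p\to p\\
\ax{j4} & \xi:p\to\ !\xi:\xi:p .
\end{array}
\]
The \emph{constant specification} $\CS$ is a set of pairs $(\alpha,A)$ where $A$ is an axiom. The rules are modus ponens and axiom necessitation, which yields $\alpha:A$ for $(\alpha,A)\in\CS$.
\end{definition}

The logic $\JE$ has this form. It has one unary operator, the justification terms $\e(\lambda)$, and as proper schemes \ax{je} and
\begin{equation}\tag{\ax{je+}}
([\e(\xi)]p\lor[\e(\zeta)]p)\to[\e(\xi+\zeta)]p .
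\end{equation}
So does $\JEM$, once the sum of proof terms is added to it.

Unless we say otherwise, $\CS$ has the following two properties, which are also assumed in the realization theorems of~\cite{RS21}. It is \emph{axiomatically appropriate}: every axiom occurs in some pair. It is \emph{schematic}, by which we only mean that $(\alpha,A)\in\CS$ implies $(\alpha,A\sigma)\in\CS$ for all substitutions $\sigma$. We write $\vdash$ for derivability in $\J$ and use the following standard facts freely. Each follows by induction on derivations, as for the Logic of Proofs~\cite{Art01,KS19}.

\begin{lemma}\label{l:standard}
\begin{enumerate}
\item \textup{(Deduction)} $\Delta,F\vdash G$ if and only if $\Delta\vdash F\to G$.
\item \textup{(Internalization)} If $\vdash F$, then $\vdash\lambda:F$ for some ground $\lambda$.
\item \textup{(Substitution)} If $\vdash F$, then $\vdash F\sigma$ for every substitution $\sigma$.
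\end{enumerate}
Only the third claim requires $\CS$ to be schematic.
\end{lemma}

If $F$ contains no proof assertions, let $F^\circ$ be the modal formula obtained by erasing all $[t]$. We call $F$ a \emph{realization} of $F^\circ$.

A place is \emph{negative} if it is antitone and not monotone, and \emph{positive} otherwise. A modal formula occurs positively in itself. The polarity is reversed when we pass to the antecedent of an implication or to an argument in a negative place, and it is kept in all other cases. An occurrence of an operator has the polarity of the subformula that it heads. A realization is \emph{normal} if the negative occurrences of operators carry distinct justification variables. For a monotone $\Box$ this is the usual notion.

\begin{definition}[Counterpart]
$\J$ is \emph{sound for} $\ML$ if $\vdash F$ implies $\ML\vdash F^\circ$ for all $F$ without proof assertions. It is a \emph{counterpart} of $\ML$ if, in addition, every theorem of $\ML$ has a provable realization. It is a \emph{normal counterpart} if these realizations can be chosen normal.
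\end{definition}

\begin{definition}[Hyperintensionality]
A justification term $t$ is \emph{intensional} at a place if $\vdash[t]F\leftrightarrow[t]G$ whenever $F\leftrightarrow G$ is a tautology. The logic $\J$ is \emph{hyperintensional} if no term is intensional at any place.
\end{definition}

\section{States}

We need models that contain no more proofs than the logic demands. Let $\Ev$ be the least set of proof assertions such that
\begin{enumerate}
\item $\alpha:A\in\Ev$ for $(\alpha,A)\in\CS$;
\item if $\lambda:(F\to G)$ and $\kappa:F$ are in $\Ev$, then so is $\lambda\cdot\kappa:G$;
\item if $\lambda:F$ is in $\Ev$, then so are $(\lambda+\kappa):F$, $(\kappa+\lambda):F$ and $!\lambda:\lambda:F$.
\end{enumerate}
Let $\Ba$ consist of the formulas $B\sigma$ where~\eqref{eq:proper} is a proper scheme of $\J$ and $(\xi_i:H_i)\sigma\in\Ev$ for all $i$. All members of $\Ev$ and $\Ba$ are theorems, and all members of $\Ba$ are combinations.

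\begin{definition}[State]
A \emph{state} is a truth assignment to the prime formulas that satisfies $\Ba$ and makes a proof assertion true exactly if it belongs to $\Ev$.
\end{definition}

A state remains a state if we change the values of atoms. The next lemma is proved in Appendix~\ref{ap:states}.

\begin{lemma}[Soundness and completeness for states]\label{l:states}
Let $\CS$ be arbitrary. Every theorem is true in every state. For a combination $C$, the following are equivalent: $C$ is a theorem; $C$ is true in every state; $C$ is a tautological consequence of $\Ba$.
\end{lemma}

States allow us to transfer theorems from $\J$ to $\ML$. Let $v_1,\dots,v_k$ be states, and let $D_1,\dots,D_k$ be propositional formulas of which every truth assignment satisfies exactly one. The \emph{translation given by the pairs $(v_i,D_i)$} is the map $F\mapsto F^*$ that fixes atoms, commutes with $\bot$ and $\to$, and sends every other prime formula $Z$ to
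\[
Z^*:=\bigvee\{D_i\mid v_i(Z)=1\}.
\]
For a combination $C$, let $C^\dagger$ be the modal formula obtained by replacing each outermost $[t]\op(F_1,\dots,F_n)$ by $\op(F_1^*,\dots,F_n^*)$.

\begin{lemma}[Transfer]\label{l:transfer}
\begin{enumerate}
\item If $\vdash F$, then $F^*$ is a tautology.
\item If $\J$ is sound for $\ML$ and $C$ is a combination with $\vdash C$, then $\ML\vdash C^\dagger$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an assignment to the atoms, and let $D_i$ be true under it. The value of $F^*$ is the value of $F$ in the state that uses this assignment for atoms and agrees with $v_i$ otherwise. So the first claim follows from Lemma~\ref{l:states}.

The map $\dagger$ preserves tautological consequence. By Lemma~\ref{l:states}, it suffices to prove the second claim for $C=B\sigma\in\Ba$, coming from a scheme~\eqref{eq:proper}. Put $a\tau:=(a\sigma)^*$ for all atoms $a$. Each $H_i\sigma$ is a theorem by \ax{jt}, so $H_i\tau=(H_i\sigma)^*$ is a tautology. By Internalization and $\ax{j+}_1$, one proof term $\lambda$ satisfies $\vdash\lambda:H_i\tau$ for all $i$. Let $\tau$ send all proof variables to $\lambda$ and fix the justification variables. Then $\vdash B\tau$, and $B\tau$ contains no proof assertions. By soundness, $\ML$ proves $(B\tau)^\circ$, which is $C^\dagger$.
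\end{proof}

\section{Realization without monotonicity}\label{s:neg}

In this section $\J$ is sound for $\ML$ and a place is fixed. We call the place \emph{contingent} if $\ML$ proves neither $\Box p$ nor $\neg\Box p$. A place that is not monotone is contingent, since each of these two formulas yields $\Box(p\land q)\to\Box p$.

\subsection{Nested justifications}

A pair $(X,Y)$ of justification assertions is \emph{balanced} if some state makes both true and some state makes both false.

\begin{lemma}\label{l:balanced}
Let the place be contingent and let $s,s'$ be justification terms.
\begin{enumerate}
\item The pairs $([s]p,[s']p)$ and $([s]p,[s']\neg\neg p)$ are balanced.
\item If $(X,Y)$ is balanced, then so is $([s]X,[s']Y)$.
\item Suppose that the place is neither monotone nor antitone. If $(X,Y)$ is balanced and $\vdash[s]X\to[s']Y$, then $\vdash X\leftrightarrow Y$.
\end{enumerate}
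\end{lemma}

\begin{proof}
By Lemma~\ref{l:states}, if a pair $(U,V)$ is not balanced, then $\vdash\neg(U\land V)$ or $\vdash U\lor V$. For the pairs in the first claim, soundness and \ax{RE} would then give $\ML\vdash\neg\Box p$ or $\ML\vdash\Box p$.

Now let $v_1$ be a state where $X$ and $Y$ are true and $v_0$ a state where they are false. The translation given by $(v_1,p)$ and $(v_0,\neg p)$ sends both to $p$. If $([s]X,[s']Y)$ were not balanced, Lemma~\ref{l:transfer} would again give $\ML\vdash\neg\Box p$ or $\ML\vdash\Box p$.

For the third claim, suppose $\nvdash X\leftrightarrow Y$. Then some state $v$ makes exactly one of $X$ and $Y$ true. Use the translation given by
\[
(v_1,\ p\land q),\qquad(v,\ p\land\neg q),\qquad(v_0,\ \neg p).
\]
One of $X^*$ and $Y^*$ is equivalent to $p$, and the other is $p\land q$. Lemma~\ref{l:transfer} yields $\ML\vdash\Box X^*\to\Box Y^*$. By \ax{RE}, the place is monotone or antitone.
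\end{proof}

The next lemma is the main step. It turns a theorem about two particular justification assertions into a theorem about any two formulas whose equivalence has a proof.

\begin{lemma}[Generalization]\label{l:general}
Let $(X,Y)$ be balanced with $X\neq Y$, and let $\bowtie$ be $\to$ or $\leftrightarrow$. If $\vdash[s]X\bowtie[s']Y$, then there are justification terms $t,t'$ such that
\[
\vdash\xi:(p\leftrightarrow q)\to([t]p\bowtie[t']q).
\]
If $s$ is a justification variable, then $t=s$.
\end{lemma}

\begin{proof}
Let $v_1$ be a state where $X$ and $Y$ are true and $v_0$ a state where they are false. Choose a proof variable $\zeta\neq\xi$. For a term $u$ of either type, let $\hat u$ result from replacing every proof constant by $\zeta$. We define a map $F\mapsto F^\flat$ that fixes atoms and commutes with $\bot$ and $\to$. For proof assertions we put
\[
(\lambda:F)^\flat:=
\begin{cases}
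\hat\lambda:F^\flat&\text{if }\lambda:F\in\Ev,\\
\bot&\text{otherwise.}
\end{cases}
\]
We put $X^\flat:=p$ and $Y^\flat:=q$. Any other justification assertion $Z$ is sent to $\top$, $p$, $\neg p$ or $\bot$ according as $(v_1(Z),v_0(Z))$ is $(1,1)$, $(1,0)$, $(0,1)$ or $(0,0)$. Finally, let
\[
\Delta:=\{\zeta:A^\flat\mid A\text{ is an axiom of }\J\}.
\]

\emph{Claim 1. For every axiom $A$ we have $\vdash(p\leftrightarrow q)\to A^\flat$.}

If $A$ is a propositional axiom, then $A^\flat$ is a tautology. Let $A$ be an instance of \ax{j}, \ax{jt} or \ax{j4}. If one of the proof assertions assumed in $A$ is not in $\Ev$, it becomes $\bot$ and $A^\flat$ is a tautology. Otherwise the closure conditions of $\Ev$ show that $A^\flat$ is an instance of the same scheme. For $\ax{j+}_1$, either both disjuncts become $\bot$, or $A^\flat$ is an instance of $\ax{j+}_1$ with at most one disjunct replaced by $\bot$. In all these cases $\vdash A^\flat$.

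Let $A$ be an instance of a proper scheme, with conclusion $C$. If one of its assumptions is not in $\Ev$, then $A^\flat$ is a tautology. Otherwise $C\in\Ba$, so $v_1(C)=v_0(C)=1$. Now $C^\flat$ is a propositional formula in $p$ and $q$. Its value is $v_1(C)$ if both atoms are true and $v_0(C)$ if both are false. Hence $(p\leftrightarrow q)\to C^\flat$ is a tautology, and the claim follows.

\emph{Claim 2. If $\lambda:F\in\Ev$, then $\Delta\vdash\hat\lambda:F^\flat$.}

We use induction on the definition of $\Ev$. For $(\alpha,A)\in\CS$, the required formula belongs to $\Delta$. The other cases follow by \ax{j}, $\ax{j+}_1$ and \ax{j4}. In the case of $!\lambda:\lambda:F$ we use that $(\lambda:F)^\flat$ is $\hat\lambda:F^\flat$, since $\lambda:F\in\Ev$.

\smallskip
For a combination $C$, let $C^\sharp$ result from replacing each outermost $[r]\op(F_1,\dots,F_n)$ by $[\hat r]\op(F_1^\flat,\dots,F_n^\flat)$.

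\emph{Claim 3. If $C$ is a combination and $\vdash C$, then $\Delta\vdash C^\sharp$.}

The map $\sharp$ preserves tautological consequence. By Lemma~\ref{l:states} we may therefore assume that $C=B\sigma\in\Ba$, coming from a scheme~\eqref{eq:proper}. Let $\tau$ send each atom $a$ to $(a\sigma)^\flat$ and each variable $y$ of either type to $\widehat{y\sigma}$. The operators in $B$ have propositional arguments and $B$ contains no proof constants, so $C^\sharp=B\tau$. Moreover, $(\xi_i:H_i)\tau$ is $\widehat{\xi_i\sigma}:(H_i\sigma)^\flat$, which follows from $\Delta$ by Claim~2. The $\tau$-instance of the scheme now gives $\Delta\vdash C^\sharp$.

\smallskip
By Claim~3 there are axioms $A_1,\dots,A_n$, where we may assume $n\geq1$, such that
\begin{equation}\label{eq:provisional}
\vdash(\zeta:A_1^\flat\land\dots\land\zeta:A_n^\flat)\to([\hat s]p\bowtie[\hat s']q).
\end{equation}
By Claim~1 there are ground terms $\kappa_i$ with $\vdash\kappa_i:((p\leftrightarrow q)\to A_i^\flat)$. Let $\theta$ be the substitution that replaces $\zeta$ by $\kappa_1\cdot\xi+\dots+\kappa_n\cdot\xi$. Since $\kappa_i$ is ground, Substitution gives $\vdash\kappa_i:((p\leftrightarrow q)\to A_i^\flat\theta)$. By \ax{j} and $\ax{j+}_1$ we get
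\[
\xi:(p\leftrightarrow q)\vdash(\zeta:A_i^\flat)\theta\qquad\text{for all }i.
\]
Applying $\theta$ to~\eqref{eq:provisional} proves the lemma with $t:=\hat s\theta$ and $t':=\hat s'\theta$.
\end{proof}

\begin{theorem}[Derivability of \ax{je}]\label{th:je}
Let $\J$ be sound for the rank-1 logic $\ML$, and fix a place that is neither monotone nor antitone. Suppose that $\J$ proves a realization of
\begin{equation}\label{eq:three}
\Box\Box\Box p\to\Box\Box\Box\neg\neg p,
\end{equation}
as every counterpart of $\ML$ does. Then there is a justification term $\e(\xi)$ such that for all $\lambda$, $F$ and $G$,
\[
\vdash\bigl(\lambda:(F\to G)\land\lambda:(G\to F)\bigr)\to\bigl([\e(\lambda)]F\to[\e(\lambda)]G\bigr).
\]
Here $\e(\lambda)$ is the result of substituting $\lambda$ for $\xi$.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:three} is a theorem of $\ML$ by \ax{RE}. Its provable realization has the form
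\[
[r][s]X\to[r'][s']Y\qquad\text{with}\qquad X=[s_0]p,\quad Y=[s_0']\neg\neg p .
\]
By the first two claims of Lemma~\ref{l:balanced}, the pairs $(X,Y)$ and $([s]X,[s']Y)$ are balanced. The third claim gives $\vdash[s]X\leftrightarrow[s']Y$. Since $X\neq Y$, Lemma~\ref{l:general} provides terms $t(\xi)$ and $t'(\xi)$ with
\begin{equation}\label{eq:exact}
\vdash\xi:(p\leftrightarrow q)\to([t(\xi)]p\leftrightarrow[t'(\xi)]q).
\end{equation}
Choose ground terms $\iota$ and $\mu$ such that
\[
\vdash\iota:(p\leftrightarrow p)\qquad\text{and}\qquad\vdash\mu:\bigl((p\to q)\to((q\to p)\to(p\leftrightarrow q))\bigr).
\]
Put $\pi(\xi):=(\mu\cdot\xi)\cdot\xi+\iota$ and $\e(\xi):=t(\pi(\xi))$. From $\lambda:(F\to G)$ and $\lambda:(G\to F)$ we derive both $\pi(\lambda):(F\leftrightarrow G)$ and $\pi(\lambda):(G\leftrightarrow G)$. Two substitution instances of~\eqref{eq:exact} then show that $[\e(\lambda)]F$ and $[\e(\lambda)]G$ are both equivalent to $[t'(\pi(\lambda))]G$.
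\end{proof}

\subsection{Intensional terms}

It remains to show that \ax{je} produces an intensional term. For a proof term $\lambda$, let $\sim_\lambda$ be the least equivalence relation on formulas such that $F\sim_\lambda G$ whenever $\vdash\lambda:(F\to G)$ and $\vdash\lambda:(G\to F)$.

\begin{lemma}\label{l:chain}
Let $\Sigma$ be a finite set of theorems. There is a ground proof term $\omega$ such that $F\sim_\omega G$ whenever $F\leftrightarrow G$ can be derived from substitution instances of members of $\Sigma$ by modus ponens alone.
\end{lemma}

\begin{proof}
Let $a,b,c$ be distinct atoms that do not occur in $\Sigma$. The following finitely many equivalences are theorems:
\begin{align}
c&\leftrightarrow(S\to c)\qquad\text{for }S\in\Sigma,\label{eq:c1}\\
\bigl((a\to b)\to(a\to c)\bigr)&\leftrightarrow\bigl((a\to b)\to(a\to(b\to c))\bigr),\label{eq:c2}\\
\bigl((a\leftrightarrow b)\to a\bigr)&\leftrightarrow\bigl((a\leftrightarrow b)\to b\bigr).\label{eq:c3}
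\end{align}
Let $\omega$ be the sum of ground proofs of both directions of each, and write $\sim$ for $\sim_\omega$. By Substitution, $\sim$ relates the two sides of every instance.

Call $A$ \emph{removable} if $K\sim(A\to K)$ for all formulas $K$. Instances of members of $\Sigma$ are removable by~\eqref{eq:c1}. If $A$ and $A\to B$ are removable, then so is $B$, because by~\eqref{eq:c2}
\begin{align*}
K&\sim(A\to K)\sim\bigl((A\to B)\to(A\to K)\bigr)\\
&\sim\bigl((A\to B)\to(A\to(B\to K))\bigr)\\
&\sim(A\to(B\to K))\sim(B\to K).
\end{align*}
Hence $F\leftrightarrow G$ is removable. Using~\eqref{eq:c3}, we conclude
\[
F\sim((F\leftrightarrow G)\to F)\sim((F\leftrightarrow G)\to G)\sim G.\qedhere
\]
\end{proof}

\begin{theorem}[Failure of hyperintensionality]\label{th:collapse}
Let $\ML$ be a rank-1 logic with a place that is neither monotone nor antitone. Let $\J$ be a counterpart of $\ML$ with a schematic and axiomatically appropriate constant specification.
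\begin{enumerate}
\item Some term of $\J$ is intensional at this place.
\item If $\J$ is a normal counterpart, then $\vdash[s]F\leftrightarrow[t]G$ for all terms $s,t$ and all tautologically equivalent $F,G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\e(\xi)$ from Theorem~\ref{th:je}. Then $F\sim_\lambda G$ implies $\vdash[\e(\lambda)]F\leftrightarrow[\e(\lambda)]G$. Apply Lemma~\ref{l:chain} to a finite complete set of axioms for classical propositional logic. The resulting term $\e(\omega)$ is intensional.

A normal realization of the theorem $(\Box\Box p\lor\Box\Box p)\to\Box\Box p$ has the form
\[
([x_1][y_1]p\lor[x_2][y_2]p)\to[r][r']p
\]
with distinct variables $x_1,x_2,y_1,y_2$. If it is provable, then Lemma~\ref{l:balanced} gives $\vdash[y_i]p\leftrightarrow[r']p$ for $i=1,2$. Hence $\vdash[y_1]p\leftrightarrow[y_2]p$. By Substitution, $\vdash[s]F\leftrightarrow[\e(\omega)]F$ and $\vdash[t]G\leftrightarrow[\e(\omega)]G$, and the second claim follows.
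\end{proof}

\begin{remark}
Suppose that $\J$ has finitely many axiom schemes and that $\CS$ consists of the instances of finitely many pairs $(\alpha,A)$. Then we may take these schemes and the formulas $\alpha:A$ as $\Sigma$, and $\e(\omega)$ respects \emph{all provable} equivalences.

In $\JE$ itself, every term $\e(\lambda+\omega)$ is intensional, and by \ax{je+} it justifies whatever $\e(\lambda)$ justifies. So the concluding argument of~\cite{RS21} does not apply to all terms under these constant specifications. The soundness, completeness and realization theorems of that paper are not affected, and we do not claim that all terms of $\JE$ are intensional.
\end{remark}

Theorem~\ref{th:collapse} does depend on $\CS$ being schematic. The following is proved in Appendix~\ref{ap:finite}.

\begin{theorem}\label{th:finite}
Let $\CS$ be an axiomatically appropriate constant specification for $\JE$ in which each constant justifies only finitely many axioms. With this non-schematic specification, $\JE$ is a hyperintensional counterpart of $\E$.
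\end{theorem}

\section{Monotonic justification logic}

We now construct a counterpart $\JL$ for any polarized rank-1 logic $\ML$. Passing to conjunctive normal forms, we may assume that $\Ax$ consists of clauses
\[
C\ =\ M_1\land\dots\land M_k\to N_1\lor\dots\lor N_l\qquad(k,l\geq0)
\]
with simple $M_i$ and $N_j$. Each clause receives a $k$-ary operation $\f_C$. With infinitely many justification variables $x$, the justification terms of $\JL$ are
\[
t::=x\mid(t+t)\mid\m(\lambda,t)\mid\f_C(t,\dots,t).
\]
The proper schemes are as follows, where $\vec p$ is a list of distinct atoms:
\[
\begin{array}{ll}
\ax{j+}_2&[x]\op(\vec p)\to[x+y]\op(\vec p)\quad\text{and}\quad[y]\op(\vec p)\to[x+y]\op(\vec p)\\[2pt]
\ax{jm}&\xi:(p\to q)\to([x]p\to[\m(\xi,x)]q)\quad\text{at each positive place}\\[2pt]
&\xi:(q\to p)\to([x]p\to[\m(\xi,x)]q)\quad\text{at each negative place}\\[2pt]
\ax{j}_C&[x_1]M_1\land\dots\land[x_k]M_k\to[\f_C(\vec x)]N_1\lor\dots\lor[\f_C(\vec x)]N_l .
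\end{array}
\]
The schemes $\ax{j+}_2$ and \ax{jm} are adapted from $\JEM$.

\begin{lemma}\label{l:sound}
$\JL$ is sound for $\ML$. In particular, it is consistent.
\end{lemma}

\begin{proof}
Extend $\circ$ to all formulas by letting $(\lambda:F)^\circ$ be $\top$ if $\ML\vdash F^\circ$ and $\bot$ otherwise. The propositional axioms and the instances of \ax{j}, $\ax{j+}_1$, \ax{jt}, \ax{j4}, $\ax{j+}_2$ and $\ax{j}_C$ are clearly sent to theorems of $\ML$. Since $\ML$ is polarized, its positive places are monotone and its negative places are antitone. Together with \ax{RE}, this covers \ax{jm}. It follows that axiom necessitation only produces formulas that are sent to $\top$. Modus ponens preserves provability in $\ML$.
\end{proof}

\subsection{Realization}

We use $\Gamma$ for maximal $\JL$-consistent sets and $\Theta$ for maximal $\ML$-consistent sets. An \emph{interpretation} is a map $A\mapsto A^0$ from modal formulas to formulas of $\JL$ that commutes with $\bot$ and $\to$ and sends theorems to theorems.

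\begin{lemma}\label{l:onestep}
For every interpretation and every $\Gamma$, there is a $\Theta$ with the same atoms as $\Gamma$ such that for all $\op(A_1,\dots,A_n)$,
\[
\op(A_1,\dots,A_n)\in\Theta\quad\text{iff}\quad[t]\op(A_1^0,\dots,A_n^0)\in\Gamma\text{ for some }t .
\]
\end{lemma}

\begin{proof}
The two requirements define a truth assignment for the modal language. It suffices to show that it satisfies all theorems of $\ML$, for then the true formulas form the required set. Tautologies and modus ponens are clear. An instance $C\sigma$ of a clause is true because $\Gamma$ contains all instances of $\ax{j}_C$ in which each atom $a$ is replaced by $(a\sigma)^0$. If \ax{RE} is applied to a theorem $A\leftrightarrow B$, then $A^0\to B^0$ and $B^0\to A^0$ are theorems of $\JL$. By Internalization and \ax{jm}, the two sides of the conclusion have the same truth value.
\end{proof}

A \emph{signed list} is a finite sequence $A_1,\dots,A_n$ of modal formulas, each marked as positive or negative. Polarities inside $A_i$ are computed starting from its mark. A \emph{normal realization} of the list is a sequence of realizations $F_1,\dots,F_n$ in which all negative occurrences of operators, across the whole list, carry distinct variables. Given these, we say that $\Theta$ \emph{matches} $\Gamma$ if
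\begin{equation}\label{eq:match}
\begin{array}{ll}
A_i\in\Theta\text{ implies }F_i\in\Gamma&\text{for positive }A_i,\\
F_i\in\Gamma\text{ implies }A_i\in\Theta&\text{for negative }A_i.
\end{array}
\end{equation}

\begin{lemma}\label{l:match}
Every signed list has a normal realization for which every $\Gamma$ is matched by some $\Theta$.
\end{lemma}

\begin{proof}
For the empty list this holds because $\ML$ is consistent. For non-empty lists we use induction on the greatest modal depth. Let $\op_j(\vec B_j)$ be the outermost occurrences of operators in the list. Their arguments, marked by their polarities, form a signed list that is empty or has smaller depth. Take a normal realization of it as in the lemma. We write $G$ for the realization of an argument occurrence $B$, and $\vec G_j$ for that of $\vec B_j$.

\emph{Step 1: an interpretation.}
Let $D_1,\dots,D_k$ be the $\JL$-consistent conjunctions that choose either $G$ or $\neg G$ for each argument occurrence, one conjunction for each consistent choice. Every $\Gamma$ contains exactly one $D_i$. Whether a set $\Theta$ matches $\Gamma$ on the list of arguments depends only on $\Theta$ and this $D_i$. So we can choose $\Theta_i$ that matches all $\Gamma$ containing $D_i$. If $Z$ is an atom or begins with an operator, put
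\[
Z^0:=\bigvee\{D_i\mid Z\in\Theta_i\},
\]
and extend this map so that it commutes with $\bot$ and $\to$. If $D_i\in\Gamma$, then for every modal formula $A$ we have $A^0\in\Gamma$ iff $A\in\Theta_i$. A formula that belongs to every $\Gamma$ is a theorem. Hence the map is an interpretation, and~\eqref{eq:match} gives
\begin{equation}\label{eq:between}
\vdash B^0\to G\ \text{ for positive }B,\qquad\vdash G\to B^0\ \text{ for negative }B.
\end{equation}

\emph{Step 2: a term for each $\Gamma$.}
Give the negative occurrences $\op_j$ distinct fresh variables $x_j$. For a given $\Gamma$, let $\Theta_\Gamma$ be the set provided by Lemma~\ref{l:onestep}.

Let $\op_j$ be negative and suppose $[x_j]\op_j(\vec G_j)\in\Gamma$. Its arguments in positive places are negative, and those in negative places are positive. So~\eqref{eq:between} provides exactly the implications that \ax{jm} needs in order to replace $G$ by $B^0$. Internalizing them and changing one argument at a time, we find a term $r$ with $[r]\op_j(\vec B_j^0)\in\Gamma$. Hence $\op_j(\vec B_j)\in\Theta_\Gamma$.

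Let $\op_j$ be positive and suppose $\op_j(\vec B_j)\in\Theta_\Gamma$. Then $[r]\op_j(\vec B_j^0)\in\Gamma$ for some $r$. This time~\eqref{eq:between} lets us replace each $B^0$ by $G$, so $[r']\op_j(\vec G_j)\in\Gamma$ for some $r'$. By $\ax{j+}_2$, one term $t_\Gamma$ serves as $r'$ for all these $j$.

Thus $\Gamma$ contains the conjunction $K_\Gamma$ of the following formulas:
\begin{itemize}
\item for each atom $a$ of the given list, whichever of $a$ and $\neg a$ is in $\Gamma$;
\item $\neg[x_j]\op_j(\vec G_j)$ for each negative $\op_j$ with $\op_j(\vec B_j)\notin\Theta_\Gamma$;
\item $[t_\Gamma]\op_j(\vec G_j)$ for each positive $\op_j$ with $\op_j(\vec B_j)\in\Theta_\Gamma$.
\end{itemize}

\emph{Step 3: one term for all $\Gamma$.}
No maximal consistent set contains all formulas $\neg K_\Gamma$. Hence there are $\Gamma_1,\dots,\Gamma_l$ with $\vdash K_{\Gamma_1}\lor\dots\lor K_{\Gamma_l}$, and $l\geq1$ by consistency. Put $t:=t_{\Gamma_1}+\dots+t_{\Gamma_l}$. Realize $\op_j(\vec B_j)$ by $[x_j]\op_j(\vec G_j)$ if it is negative and by $[t]\op_j(\vec G_j)$ if it is positive. This gives a normal realization of the list.

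Every $\Gamma$ contains some $K_{\Gamma_i}$. Then $\Theta_{\Gamma_i}$ agrees with $\Gamma$ on the atoms of the list. By the definition of $K_{\Gamma_i}$ and by $\ax{j+}_2$, condition~\eqref{eq:match} holds for each outermost occurrence $\op_j(\vec B_j)$, taken with its polarity. An induction on the Boolean structure extends it to the members of the list. So $\Theta_{\Gamma_i}$ matches $\Gamma$.
\end{proof}

\begin{theorem}[Normal realization]\label{th:real}
Let $\ML$ be a polarized rank-1 logic. For every axiomatically appropriate constant specification, schematic or not, $\JL$ is a normal counterpart of $\ML$.
\end{theorem}

\begin{proof}
Soundness is Lemma~\ref{l:sound}. Let $\ML\vdash A$, and let $F$ be the normal realization that Lemma~\ref{l:match} gives for the list consisting of $A$, marked as positive. Every $\Theta$ contains $A$, so every $\Gamma$ contains $F$. Hence $\vdash F$. The Substitution property was not used in Lemmas~\ref{l:sound}--\ref{l:match}.
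\end{proof}

\subsection{Hyperintensionality}

There is one further obstacle to hyperintensionality. Suppose that $\neg\Box p$ is equivalent to $\Box\neg p$. Then a reason for $\neg p$ excludes all reasons for $p$, and some fixed terms have to decide between the two. The general form of this situation is as follows.

\begin{definition}[Positive complement]
Let $\vec p$ be a list of distinct atoms. A \emph{positive complement} of $\op$ is a formula $P$, built from simple formulas by $\land$, $\lor$, $\top$ and $\bot$, such that $\ML\vdash\neg\op(\vec p)\leftrightarrow P$.
\end{definition}

\begin{theorem}[Hyperintensionality of $\JL$]\label{th:hyper}
Let $\ML$ be a polarized rank-1 logic, and suppose that $\op$ has no positive complement. Let $\vec p$ be a list of distinct atoms, and let $\vec G\neq\vec p$ be a list of formulas with $\vdash G_i\leftrightarrow p_i$ for all $i$. Then for every justification term $t$,
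\[
\JL\nvdash[t]\op(\vec p)\to[t]\op(\vec G).
\]
\end{theorem}

\begin{proof}
Put $M:=\op(\vec p)$. We first find $\Theta_0$ and $\Theta_1$ such that $M\in\Theta_1\setminus\Theta_0$ and every simple formula of $\Theta_0$ belongs to $\Theta_1$. Suppose there are none. Then every $\Theta$ with $\neg M\in\Theta$ contains a conjunction $P_\Theta$ of simple formulas with $\ML\vdash P_\Theta\to\neg M$. The set consisting of $\neg M$ and all $\neg P_\Theta$ is inconsistent. So $\neg M$ implies a finite disjunction of the $P_\Theta$, and this disjunction is a positive complement, contrary to our assumption.

By Lemmas~\ref{l:states} and~\ref{l:sound} there is a state $v$. We use the translation given by the single pair $(v,\top)$. Declare a justification assertion $Z$, with outermost term $s$, to be true exactly if one of the following holds:
\begin{enumerate}
\item[(a)] $Z^\dagger\in\Theta_0$;
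\item[(b)] $Z$ is $[t]M$;
\item[(c)] $Z^\dagger\in\Theta_1$ and $s$ is longer than $t$.
\end{enumerate}
In all three cases $Z^\dagger\in\Theta_1$.

We show that this assignment satisfies $\Ba$. Each $C\in\Ba$ is an implication from a conjunction to a disjunction of justification assertions. The outermost term of each conjunct is a proper subterm of the outermost term of each disjunct. By Lemma~\ref{l:transfer}, $C^\dagger$ belongs to $\Theta_0$ and to $\Theta_1$. Suppose that all conjuncts are true. If all satisfy (a), then some disjunct satisfies (a). Otherwise the term of some conjunct is at least as long as $t$. Since $C^\dagger\in\Theta_1$, some disjunct $Z$ has $Z^\dagger\in\Theta_1$, and it satisfies (c).

So the assignment extends to a state. In it $[t]M$ is true. By Lemma~\ref{l:transfer}, each $G_i^*\leftrightarrow p_i$ is a tautology, so $([t]\op(\vec G))^\dagger$ is equivalent to $M$ in $\ML$. Hence $[t]\op(\vec G)$ satisfies none of (a), (b) and (c). The theorem follows by Lemma~\ref{l:states}.
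\end{proof}

\begin{lemma}\label{l:complement}
If $\op$ has a positive complement in a rank-1 logic $\ML$, then no normal counterpart of $\ML$ is hyperintensional.
\end{lemma}

\begin{proof}
Fix a place of $\op$ and a normal counterpart. If the place is not contingent, then $\vdash[t]p$ or $\vdash\neg[t]p$ for some $t$, and $t$ is intensional by Substitution. So let it be contingent, and let $P$ be a positive complement with $\ML\vdash\neg\Box p\leftrightarrow P$.

The theorem $\Box p\lor P$ has a provable realization $[s]p\lor P'$. All operators in the theorem $\neg(\Box p\land P)$ occur negatively, so its normal realization uses only distinct variables. By Substitution, $\vdash\neg([r]p\land P')$ for every term $r$. Hence $\vdash[r]p\to[s]p$, and so
\begin{equation}\label{eq:top}
\vdash[r]G\to[s]G\qquad\text{for all $r$ and $G$.}
\end{equation}
A provable normal realization of $\Box\Box p\to\Box\Box\neg\neg p$ has the form $[x]X\to[s']Y$, where $x$ is a variable and $X\neq Y$. The pair $(X,Y)$ is balanced by Lemma~\ref{l:balanced}. Lemma~\ref{l:general} gives
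\[
\vdash\xi:(p\leftrightarrow q)\to([x]p\to[t']q).
\]
Let $F\leftrightarrow G$ be a tautology and $\vdash\lambda:(F\leftrightarrow G)$. Substituting $\lambda,s,F,G$ for $\xi,x,p,q$, we get $\vdash[s]F\to[r]G$ for some $r$. By~\eqref{eq:top}, $\vdash[s]F\to[s]G$. The converse follows by symmetry, so $s$ is intensional.
\end{proof}

\subsection{Classification}

We can now combine the results. Recall that counterparts are given by proper schemes and by a schematic and axiomatically appropriate constant specification.

\begin{theorem}[Classification]\label{th:class}
A rank-1 logic $\ML$ has a hyperintensional normal counterpart if and only if it is polarized and none of its operators has a positive complement. In this case $\JL$ is such a counterpart. If $\ML$ is not polarized, it has no hyperintensional counterpart at all.
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorems~\ref{th:real} and~\ref{th:hyper}. In the latter, replace the atom in the given place by its double negation. Necessity and the last claim follow from Theorem~\ref{th:collapse} and Lemma~\ref{l:complement}.
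\end{proof}

\begin{corollary}\label{cor:ross}
Let $\ML$ be a rank-1 logic with a single unary operator $\Box$ that proves neither $\Box p\to\Box(p\land q)$ nor $\Box p\leftrightarrow\neg\Box\neg p$. The following are equivalent:
\begin{enumerate}
\item $\ML$ has a hyperintensional counterpart;
\item $\ML$ has a hyperintensional normal counterpart;
\item $\ML\vdash\Box p\to\Box(p\lor q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \ax{RE}, the third condition says that $\Box$ is monotone. As $\Box$ is not antitone, this means that $\ML$ is polarized. By Theorem~\ref{th:class}, it remains to show that a monotone $\Box$ has no positive complement under our assumptions.

Suppose it has one. Substituting $\bot$ for all atoms other than $p$ and using \ax{RE}, we find a monotone Boolean function $g$ with
\[
\ML\vdash\neg\Box p\leftrightarrow g(\Box\bot,\Box p,\Box\neg p,\Box\top).
\]
Some $\Theta$ contains $\Box p$ and $\neg\Box(p\land q)$, and hence $\Box\top$ and $\neg\Box\bot$. Substituting $\top$ and $\bot$ for $p$ and evaluating in $\Theta$, we get $g(0,1,0,1)=0$ and $g(0,0,1,1)=1$.

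In some $\Theta'$, the formulas $\Box p$ and $\Box\neg p$ have the same truth value. If both are false, then so is $\Box\bot$, and $1=g(0,0,0,d)\leq g(0,1,0,1)=0$ for some $d$. If both are true, then so is $\Box\top$, and $0=g(d,1,1,1)\geq g(0,0,1,1)=1$ for some $d$. Both cases are impossible.
\end{proof}

Examples for both sides of the classification are given in Appendix~\ref{ap:examples}.

\section{Conclusion}

We have characterized the rank-1 modal logics that have a hyperintensional normal counterpart, for counterparts given by proper schemes and a schematic, axiomatically appropriate constant specification. For polarized logics, one operation per axiom clause, together with $+$ and $\m$, is enough for normal realization. For all other rank-1 logics, realization forces the axiom \ax{je} and with it an intensional term.

Consider a rank-1 logic of obligation that is not antitone and rejects Ross' formula. If we want all of its reasons to be hyperintensional, then we must give up realization, one of the two conditions on the constant specification, or the format of proper schemes. Theorem~\ref{th:finite} shows that for $\E$ it is enough to give up schematicity.

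Two cases are not settled here. We have not decided which polarized logics with a positive complement have a hyperintensional counterpart that is not normal. Also, our proofs use rank~1 in an essential way. They do not cover axioms such as $\Box p\to p$ and $\Box p\to\Box\Box p$, or the alethic-deontic system of~\cite{FRS23}.

\appendix

\section{Soundness and completeness with respect to states}\label{ap:states}

\begin{proof}[Proof of Lemma~\ref{l:states}]
Let $v$ be a state. We define an assignment $v'$ by recursion on formulas. It agrees with $v$ on atoms and justification assertions, and
\[
v'(\lambda:F)=1\quad\text{iff}\quad\lambda:F\in\Ev\text{ and }v'(F)=1 .
\]
This assignment satisfies the propositional axioms and \ax{jt}. It satisfies \ax{j}, $\ax{j+}_1$ and \ax{j4} by the closure conditions of $\Ev$. If the assumptions of an instance of a proper scheme are true under $v'$, then they are in $\Ev$. So its conclusion is in $\Ba$, and it is true under $v$ and hence under $v'$. Thus $v'$ satisfies all axioms. It then satisfies $\alpha:A$ for $(\alpha,A)\in\CS$, and therefore all theorems. In particular it satisfies all members of $\Ev$, so $v'=v$. This proves the first claim.

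Let $C$ be a combination that is true in all states. Any assignment that satisfies $\Ba$ can be turned into a state by changing only the values of proof assertions. This does not affect the values of combinations. So $C$ is a tautological consequence of $\Ba$. Finally, by compactness, a tautological consequence of $\Ba$ follows from finitely many members of $\Ba$ and is therefore a theorem.
\end{proof}

\section{Realization with non-schematic constant specifications}\label{ap:finite}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Soundness is shown as in Lemma~\ref{l:sound}, with \ax{RE} taking care of \ax{je}.

For realization we prove the following claim. For every finite set $\Phi$ of modal formulas there are realizations $r(A)$, for $A\in\Phi$, such that whenever a Boolean combination of members of $\Phi$ is a theorem of $\E$, the same combination of their realizations is a theorem of $\JE$. This is clear for empty $\Phi$. Otherwise we use induction on the greatest modal depth.

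Let $\Psi$ be the set of arguments of the outermost boxes in $\Phi$, and take realizations $r'(B)$ for $\Psi$ as in the claim. By Internalization and $\ax{j+}_1$, there is one proof term $\lambda$ with $\vdash\lambda:(r'(B)\to r'(B'))$ for all $B,B'\in\Psi$ that are equivalent in $\E$. Let $r(A)$ result from replacing each outermost $\Box B$ by $[\e(\lambda)]r'(B)$.

Consider an assignment to the atoms and the formulas $\Box B$, for $B\in\Psi$, that gives equal values to boxes with $\E$-equivalent arguments. It extends to an assignment with this property on all boxed formulas, and such an assignment satisfies all theorems of $\E$. So a Boolean combination of members of $\Phi$ that is provable in $\E$ is a tautological consequence of the formulas $\Box B\leftrightarrow\Box B'$ with $\E$-equivalent $B,B'\in\Psi$. The realizations of these formulas are provable by \ax{je}. This proves the claim, and $\Phi=\{A\}$ gives a provable realization of any theorem $A$.

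For hyperintensionality, fix $\lambda$. By induction on $\lambda$, there are only finitely many formulas $F$ with $\lambda:F\in\Ev$. Let $S$ be the finite set consisting of $p$ and all $G$ such that $\lambda:(F\to G)\in\Ev$ for some $F$. Declare $[\e(\kappa)]F$ to be true exactly if $\kappa$ is longer than $\lambda$, or $\kappa=\lambda$ and $F\in S$. This satisfies the instances of \ax{je+} and the conclusions of \ax{je} that belong to $\Ba$, so it extends to a state. Some formula $G$ obtained from $p$ by an even number of negations is not in $S$. By Lemma~\ref{l:states}, $[\e(\lambda)]p\to[\e(\lambda)]G$ is not provable.
\end{proof}

\section{Examples}\label{ap:examples}

\begin{example}
Consider the extensions of $\E$ by any selection of the axioms
\[
(\Box p\land\Box q)\to\Box(p\land q),\qquad\Box\top,\qquad\neg\Box\bot,\qquad\neg(\Box p\land\Box\neg p).
\]
All four are valid in the neighborhood frame on $W=\{1,2,3\}$ where every world has the neighborhoods $\{1\}$ and $W$. The set $\{1,2\}$ lies between these two and is not a neighborhood, so $\Box$ is neither monotone nor antitone. None of these logics has a hyperintensional counterpart.

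If we add $\Box(p\land q)\to\Box p$ to any of them, we obtain a sublogic of standard deontic logic $\mathsf{KD}$. By Corollary~\ref{cor:ross} it has a hyperintensional normal counterpart. In $\JL$ the four axioms become
\begin{gather*}
([x]p\land[y]q)\to[\f(x,y)](p\land q),\qquad[\f']\top,\\
\neg[x]\bot,\qquad\neg([x]p\land[y]\neg p).
\end{gather*}
By Theorem~\ref{th:hyper}, there is no term $t$ for which $[t]p\to[t](p\lor(p\land q))$ is provable.
\end{example}

\begin{example}
Read the dyadic formula $O(B/A)$ as saying that the best $A$-worlds satisfy $B$. Take two worlds, one better than the other, and let $q$ hold only at the worse one. Then $O(q/q)$ is true and $O(q/\top)$ is false, while $O(\neg q/\top)$ is true and $O(\neg q/q)$ is false. So the place of the condition is neither monotone nor antitone in any rank-1 logic that is sound for this model. The conditional logic $\mathsf{CK}$~\cite{Che80} is one such logic. Every counterpart of such a logic has a term that does not distinguish between tautologically equivalent conditions.
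\end{example}

\begin{example}
One might try to repair $\JE$ by letting the term grow at each step, as it does in $\JEM$. This gives the logic with the proper schemes $\ax{j+}_2$ and
\[
\xi:(p\leftrightarrow q)\to([x]p\to[\e(\xi,x)]q).
\]
It is sound for $\E$, as in Lemma~\ref{l:sound}. It is also hyperintensional: for any $t$, there is a state whose true justification assertions are $[t]p$ and all $[s]F$ with $s$ longer than $t$. By Theorem~\ref{th:je} and Lemma~\ref{l:chain}, it proves no realization of~\eqref{eq:three}.
\end{example}

\end{document}
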